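\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Opt}{\textsc{Opt}}
\newcommand{\Rev}{\textsc{Rev}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bE}{\bm{E}}
\newcommand{\ep}{\epsilon}

\title{Targeted Sample Complexity of Auctions,\\ One Buyer at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu, Huang, Shen, and Wang (EC 2021) bounded the number of samples needed to learn a near optimal single-item auction for $n$ buyers, when each sample may be aimed at a quantile interval of length at least $\Delta$.
We give a short proof of their theorem, with one algorithm for all $\Delta\in[0,1]$ and no information theory.
We estimate the profit that a monopolist with any given cost could make from each buyer, and then replace the buyers by their estimates one at a time.
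The only facts used without proof are Bernstein's inequality and Myerson's characterization of truthful mechanisms.
The argument covers all four families of priors in the original theorem.
For regular and $[1,H]$-bounded priors, it also lowers the terms $\ep^{-3/2}$ and $H^{1/2}\ep^{-1}$ in the original bounds to $\ep^{-1}$.
\end{abstract}

\section{Introduction}

Erin runs a gallery and has a painting to sell.
A dealer, a museum, and a private collector will bid.
If she knew the distributions of their values, she could run the optimal auction of Myerson~\cite{Mye81}.
What she has instead is an archive of past bids, which charges by the record.
How many records should she buy?

Cole and Roughgarden~\cite{CR14} asked this for i.i.d.\ records.
With $n$ buyers, values in $[0,1]$, and additive error $\ep$, the answer is $\tilde\Theta(n\ep^{-2})$ per buyer~\cite{GHZ19}.
Hu, Huang, Shen, and Wang~\cite{HHSW21} let Erin aim each request at a quantile interval of length at least $\Delta$, such as the highest tenth of museum bids.
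They proved that $\tilde O(\ep^{-1}+n\Delta\ep^{-2})$ such \emph{targeted samples} per buyer are enough, along with similar bounds for three other families of priors.

Their proof first finds quantile thresholds, of small total size, that retain most of the revenue.
It then bounds the Kullback--Leibler (KL) divergence between the priors truncated at these thresholds and shaded copies of them.
Lemmas of Guo et al.~\cite{GHZ19} dispose of extreme values and turn the divergence bound into a revenue bound.
Finally, the regimes $\Delta=0$, $0<\Delta<1/n$, and $\Delta\ge1/n$ each get their own algorithm and their own proof that the estimate lies between the prior and its shaded copy.
Much of this work controls how the errors of different buyers combine.
\emph{Can we analyze each buyer alone and simply add up the losses?}

\subsection{Our Contributions}

We can, and the resulting proof occupies Section~\ref{sec:main}.
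It gives the multi-buyer theorems of Hu et al.\ for both queries and samples \cite[Theorems 3.1, 4.2, and 4.7]{HHSW21}, with better bounds for two of the families when $\Delta$ is small (Table~\ref{tab}).
We do not revisit their separate results for a single buyer.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|}
\hline
Priors & Hu et al.~\cite{HHSW21} & Theorem~\ref{thm:main}\\
\hline
$[0,1]$-bounded & $\tilde O(\ep^{-1}+n\Delta\ep^{-2})$ & $\tilde O(\ep^{-1}+n\Delta\ep^{-2})$\\
\hline
$[1,H]$-bounded & $\tilde O(H^{1/2}\ep^{-1}+n\Delta H\ep^{-2})$ & $\tilde O(\ep^{-1}+n\Delta H\ep^{-2})$\\
\hline
Regular & $\tilde O(\ep^{-3/2}+n\Delta\ep^{-3})$ & $\tilde O(\ep^{-1}+n\Delta\ep^{-3})$\\
\hline
MHR & $\tilde O(\ep^{-1}+n\Delta\ep^{-2})$ & $\tilde O(\ep^{-1}+n\Delta\ep^{-2})$\\
\hline
\end{tabular}
\caption{Targeted samples per buyer. The error is additive in the first row and multiplicative in the others.}
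\label{tab}
\end{table}

There are three ingredients, which we describe for values in $[0,1]$.
Let $q(p)$ be the probability that a buyer accepts the price $p$.

\paragraph{Quantile Lemma.}
Sampling equally often from geometrically growing intervals estimates $q(p)+1/n$ within a factor $1\pm\ep$, for all $p$ at once.

\paragraph{Profit Lemma.}
For every cost $t$, such an estimate preserves the monopoly profit $\sup_p\,(p-t)q(p)$ up to a factor $1-O(\ep)$ and an additive loss $O(\ep/n)$.

\paragraph{Replacement Lemma.}
When all $n$ buyers are replaced by their estimates, the additive losses add up, but the factor $1-O(\ep)$ is paid only once.

\medskip
The last lemma does the work of both the thresholds and the KL divergence.
It holds because the optimal revenue is the expected maximum of the virtual values, and what one buyer adds to a competing virtual value $t$ is exactly her monopoly profit at cost $t$.
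The family of priors matters only in the Profit Lemma, which concerns one buyer and one price.

\subsection{Related Works}

To our knowledge, the proof in \cite{HHSW21} is the only earlier one for $0<\Delta<1$.
Our algorithm follows the same outline.
Running Myerson's auction on an underestimate of the prior is the approach of Guo et al.~\cite{GHZ19}, and it rests on the strong revenue monotonicity of Devanur et al.~\cite{DHP16}.
Our intervals interpolate between the doubling intervals of \cite{HHSW21} and the geometric grid of Chen, Li, Li, and Lu~\cite{CLLL18}.
The latter authors already obtained $\tilde O(\ep^{-1})$ queries per buyer for $\Delta=0$, by analyzing an auxiliary mechanism that raises prices.
Hu et al.\ observed that estimating every quantile of that grid multiplicatively takes too many samples.
This is why we estimate $q+1/n$ rather than $q$.

For i.i.d.\ samples, Chen, Huang, Majdi, and Yan~\cite{CHMY22} sharpened the analysis of \cite{GHZ19} through a Lipschitz property of the optimal revenue.
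Their notion of closeness asks for error $O(\ep/\sqrt n)$ at the median, whereas the bounds in Table~\ref{tab} require tolerating error about $\ep$ there.
For one buyer, Jin et al.~\cite{JTWZ26} recently proved a sharp inequality for multiplicative estimation of quantiles from i.i.d.\ samples, which is close to the case $\Delta=1$ of our Quantile Lemma.

The tools in our revenue analysis are classical.
The reading of optimal auctions as monopoly pricing is due to Bulow and Roberts~\cite{BR89}.
Comparing random variables by $\E(Z-t)^+$ is the increasing convex order, and our Replacement Lemma is an approximate form of the fact that maxima of independent variables respect this order~\cite{SS07}.
Francetich~\cite{Fra26} applies the order to truncated ironed virtual values in a screening problem, and Cai and Daskalakis~\cite{CD17} use a different coordinatewise hybrid argument for learning auctions.
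Avoiding small quantiles by concavity comes from Dhangwatnotai et al.~\cite{DRY15}, and the exponential tail of MHR distributions goes back to Barlow et al.~\cite{BMP63}.
Our contribution is to show that these tools suffice for the whole theorem.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Model}

One item is for sale to $n$ buyers, whose nonnegative values have the product prior $\bD=D_1\times\dots\times D_n$.
All mechanisms are dominant strategy incentive compatible and individually rational, and may be randomized.
We write $\Rev(M,\bD)$ for the expected revenue of a mechanism $M$, and $\Opt(\bD)$ for its supremum over $M$.
Let $z^+=\max\{z,0\}$.

For a distribution $D$, a price $p\ge0$, and a quantile $u\in(0,1]$, define
\[
q^D(p)=\Pr_{v\sim D}[v\ge p],\qquad
v^D(u)=\max\{p: q^D(p)\ge u\},\qquad
R^D(u)=u\,v^D(u),
\]
and set $R^D(0)=0$.
We drop superscripts when no confusion can arise.
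Note that
\begin{equation}
\label{eq:inverse}
v(u)\ge p\iff u\le q(p).
\end{equation}
In particular, $v^D(U)\sim D$ when $U$ is uniform on $(0,1]$.
We write $\bD\succeq\bE$ if $q^{D_i}\ge q^{E_i}$ for all $i$.

A prior with distribution function $F$ and a positive density $f$ on an interval is \emph{regular} if $v-(1-F(v))/f(v)$ is nondecreasing.
It has a \emph{monotone hazard rate} (MHR) if $f/(1-F)$ is nondecreasing, which implies regularity.
We use these conditions in their familiar forms: $R$ is concave for regular priors, and $-\ln q$ is convex for MHR priors.
Bounded priors are arbitrary and may have atoms.

\subsubsection*{Targeted Sampling Model}
The seller names a buyer $i$ and an interval $I\subseteq[0,1]$ of length at least $\Delta$.
She receives $v^{D_i}(U)$, where $U$ is a fresh uniform point of $I$ that she does not see.
When $\Delta=0$ she may ask for $v^{D_i}(u)$ at a point $u$ of her choice, which is a \emph{targeted query}.

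\subsubsection*{Monopoly Profit and Virtual Values}
The \emph{monopoly profit} at cost $t\ge0$ is
\[
\pi^D(t)=\sup_{p\ge t}\,(p-t)\,q^D(p)=\sup_{0\le u\le1}\big(R^D(u)-tu\big)\ \ge\ 0.
\]
The two suprema agree by \eqref{eq:inverse}: take $u=q(p)$ in one direction and $p=v(u)$ in the other.

Suppose that $D$ is supported on $[0,C]$.
Let $\bar R$ be the least concave nondecreasing function on $[0,1]$ with $\bar R\ge R$.
Since $\bar R(u)\le Cu$, we have $\bar R(0)=0$, and the left derivative $\bar R'$ takes values in $[0,C]$.
The \emph{virtual value} of $D$ is the random variable $Z^D=\bar R'(U)$, with $U$ uniform.
It is the positive part of Myerson's ironed virtual value.
For all $t\ge0$,
\begin{equation}
\label{eq:profit}
\E\,(Z^D-t)^+=\max_{0\le u\le1}\big(\bar R(u)-tu\big)=\pi^D(t).
\end{equation}
The first equality holds because $\bar R'$ is nonincreasing.
The second holds because a line of slope $t\ge0$ lies above $R$ if and only if it lies above $\bar R$.
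For a bounded product prior, let
\[
\Phi(\bD)=\E\max_i Z^{D_i},\qquad\text{where the $Z^{D_i}$ are independent.}
\]

\subsubsection*{Myerson's Optimal Auction}
We need this auction only for a finitely supported prior $\bE$.
For each buyer, $\bar R$ is then piecewise linear.
Let $t_1>\dots>t_k$ be its positive slopes.
The piece of slope $t_j$ ends at a point $(q(p_j),\,p_jq(p_j))$, where $p_1>\dots>p_k$ are values in her support.
Give her bid $b$ the \emph{score} $\max\{t_j:p_j\le b\}$, or $0$ if there is no such $j$.
The auction $M_{\bE}$ sells to the highest positive score, breaks ties by index, and charges the winner her lowest winning bid.

\subsection{Technical Preliminaries}

\begin{lemma}[Bernstein~\cite{Ber24}]
\label{lem:bernstein}
Let $Y$ be a sum of independent mean-zero random variables, each at most $B$ in absolute value, and suppose $\operatorname{Var}Y\le V$.
Then $\Pr[|Y|>\tau]\le2\exp\big(-\tau^2/(2V+\frac23B\tau)\big)$ for all $\tau>0$.
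\end{lemma}

The next two lemmas are standard, and \cite{HHSW21} relies on both results as well.
Appendix~\ref{app} gives short direct proofs that cover atoms, ties, and unbounded priors.
Let $\bD\wedge C$ be the prior obtained by capping every value at $C$.

\begin{lemma}[Myerson~\cite{Mye81}]
\label{lem:myerson}
Every product prior satisfies $\Opt(\bD)\le\sup_{C>0}\Phi(\bD\wedge C)$.
\end{lemma}

\begin{lemma}[Strong Revenue Monotonicity~\cite{DHP16}]
\label{lem:monotone}
If $\bE$ is finitely supported and $\bD\succeq\bE$, then $\Rev(M_{\bE},\bD)\ge\Phi(\bE)$.
\end{lemma}

Lemma~\ref{lem:myerson} and \eqref{eq:profit} at $t=0$ give $\Opt(\bD)\le\sum_i\sup R^{D_i}$.
This is finite for all four families, because a nonnegative concave function on $[0,1]$ is bounded.

\section{Multiple Buyers: Key Ingredients for Every Targeting Power}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Let $n\ge1$, $0<\ep,\delta<1$, and $0\le\Delta\le1$. Set
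\begin{enumerate}
\item $h=5/\ep$ and $\beta=\Opt(\bD)$, if $\bD$ is regular;
\item $h=2e\ln(10n/\ep)$ and $\beta=\Opt(\bD)$, if $\bD$ is MHR;
\item $h=H$ and $\beta=\Opt(\bD)$, if $\bD$ is $[1,H]$-bounded;
\item $h=1$ and $\beta=1$, if $\bD$ is $[0,1]$-bounded.
\end{enumerate}
With probability at least $1-\delta$, Algorithm~\ref{alg} returns an auction whose expected revenue is at least $\Opt(\bD)-\ep\beta$.
The number of targeted samples per buyer is
\[
O\left(\Big(\frac1\ep+\frac{n\Delta h}{\ep^2}\Big)\log(2nh)\,\log\frac{2nh}{\ep\delta}\right).
\]
If $\Delta\le\ep/(30nh)$, and in particular for targeted queries, this number is $O(\ep^{-1}\log(2nh))$ and the revenue guarantee holds with certainty.
\end{theorem}

The algorithm is nonadaptive.
It does not know $\beta$, and the family enters only through the number $h$.
Since revenue is nonnegative, taking $\delta=\ep$ also bounds the loss by $2\ep\beta$ in expectation over the samples.
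Throughout this section,
\[
\alpha=\frac\ep5,\qquad s=\frac1{nh}\le1.
\]

\subsection{Ingredient 1: Quantile Lemma}

Put $\eta=\alpha/6$, $\gamma=\max\{\eta,\Delta/s\}$, and $\rho=\min\{1,\gamma\}$, so that $\eta\le\rho\le\gamma$.
Let
\[
m=1\quad\text{if }\Delta\le\eta s,\qquad\qquad
m=\Big\lceil\frac{20\gamma\rho}{\eta^2}\ln\frac{2n}{\eta s\delta}\Big\rceil\quad\text{otherwise.}
\]

\begin{algorithm}[h]
\caption{Myerson's Auction from Geometrically Stratified Samples}
\label{alg}
\begin{algorithmic}[1]
\STATE Partition $(0,1]$ into as many cells $(x,x+w]$ as possible, such that the leftmost has length at least $\gamma s$ and each later cell is exactly $1+\rho$ times as long as the one before.
\FOR{each buyer $i$}
\STATE Take $m$ targeted samples from each cell. (If $\Delta=0$, query its right endpoint.)
\STATE Give weight $w/m$ to each sample from a cell of length $w$. Let $\hat q_i(p)$ be the total weight of the samples with value at least $p$.
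\STATE Let $E_i$ be the finitely supported distribution on $[0,\infty)$ with
\[
q^{E_i}(p)=\big((1-3\eta)(\hat q_i(p)+s)-s\big)^+\qquad\text{for all }p>0.
\]
\ENDFOR
\STATE \textbf{output} $M_{\bE}$.
\end{algorithmic}
\end{algorithm}

Since $\Delta\le\gamma s\le1$, the partition exists and every cell is long enough to be targeted.

\begin{lemma}[Quantile Lemma]
\label{lem:quantile}
There are at most $\rho^{-1}\log_2(1+1/s)$ cells.
With probability at least $1-\delta$, and with certainty if $\Delta\le\eta s$, all buyers $i$ and prices $p$ satisfy
\begin{equation}
\label{eq:quantile}
(1-\alpha)\,q^{D_i}(p)-\alpha s\ \le\ q^{E_i}(p)\ \le\ q^{D_i}(p).
\end{equation}
\end{lemma}

\begin{proof}
Let $K$ be the number of cells and $S_k=\sum_{j=0}^{k-1}(1+\rho)^j$, so that $(1+\rho)^k=1+\rho S_k$.
The first cell has length $1/S_K\ge\gamma s$.
Hence $2^{\rho K}\le(1+\rho)^K=1+\rho S_K\le1+1/s$, which bounds $K$.
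Since $K$ is maximal, $1/S_K\le3/S_{K+1}<3\gamma s$.
Therefore every cell $(x,x+w]$ has length
\begin{equation}
\label{eq:width}
w=1/S_K+\rho x\le3\gamma(x+s).
\end{equation}

Let $G_i(u)$ be the total weight of buyer $i$'s samples whose hidden quantile $U$ is at most $u$.
By \eqref{eq:inverse}, $\hat q_i(p)=G_i(q^{D_i}(p))$.
It is enough to show that
\begin{equation}
\label{eq:G}
|G_i(u)-u|\le3\eta(u+s)\qquad\text{for all $i$ and all $u\in[0,1]$.}
\end{equation}
Indeed, $(1-3\eta)(\hat q_i+s)$ then lies between $(1-6\eta)(q^{D_i}+s)$ and $q^{D_i}+s$, which gives \eqref{eq:quantile}.

If $u$ is in the cell $(x,x+w]$, then $G_i(u)\in[x,x+w]$.
When $\Delta\le\eta s$ we have $\gamma=\eta$, so \eqref{eq:G} follows at once from \eqref{eq:width}.

Otherwise, $G_i(u)$ is distributed as $x+\frac wm\operatorname{Bin}(m,\frac{u-x}w)$, which has mean $u$ and variance at most $\frac wm(u-x)$.
By \eqref{eq:width}, we have $u-x\le\min\{u,w\}\le3\rho(u+s)$.
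So Lemma~\ref{lem:bernstein} applies with $B=3\gamma(u+s)/m$ and $V=9\gamma\rho(u+s)^2/m$, and yields
\[
\Pr\big[|G_i(u)-u|>\eta(u+s)\big]\le2\exp\Big(-\frac{m\eta^2}{18\gamma\rho+2\gamma\eta}\Big)\le\frac{\eta s\delta}n.
\]
Take a union bound over the buyers and the multiples of $\eta s$ in $(0,1)$.
There is no error at $0$ or $1$.
Since $G_i$ is nondecreasing, the error at any other $u$ is at most $\eta s+\eta(u+\eta s+s)\le3\eta(u+s)$.
\end{proof}

\subsection{Ingredient 2: Profit Lemma}

\begin{lemma}[Profit Lemma]
\label{lem:profit}
In each of the four cases of Theorem~\ref{thm:main}, \eqref{eq:quantile} implies
\begin{equation}
\label{eq:compare}
\pi^{E_i}(t)\ \ge\ (1-3\alpha)\,\pi^{D_i}(t)-\frac\alpha n(\beta+t)\qquad\text{for all $i$ and all $t\ge0$.}
\end{equation}
\end{lemma}

\begin{proof}
Fix $i$ and $t$, and let $q$, $v$, and $R$ refer to $D_i$.

\paragraph{Bounded and MHR priors.}
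We first check that high prices earn little:
\begin{equation}
\label{eq:tail}
p\,q(p)\le\alpha\beta/n\qquad\text{for all }p>h\beta.
\end{equation}
For both bounded families $\beta\ge1$, so $q(p)=0$.
For an MHR prior, offering the price $e\beta$ to buyer $i$ alone earns at most $\Opt(\bD)=\beta$, so $q(e\beta)\le1/e$.
Write $p=e\beta y$, where $y>2\ln(2n/\alpha)>1$.
As $-\ln q$ is convex and vanishes at $0$, we get $q(p)\le e^{-y}$.
Hence $p\,q(p)\le e\beta ye^{-y}\le2\beta e^{-y/2}\le\alpha\beta/n$.

Now every price $p\ge t$ satisfies
\[
\pi^{E_i}(t)\ge(1-\alpha)(p-t)\,q(p)-\alpha\beta/n.
\]
For $p\le h\beta$, offer the same price under $E_i$, and use \eqref{eq:quantile} and $sp\le\beta/n$.
For $p>h\beta$, the right side is at most $0$ by \eqref{eq:tail}.
Taking the supremum over $p$ gives \eqref{eq:compare}.

\paragraph{Regular priors.}
Here $s=\alpha/n$.
Given $u\in[0,1]$, move to the quantile $u'=(1-s)u+s$ and offer the price $p=v(u')$.
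Concavity and $R(1)\ge0$ give $R(u')\ge(1-s)R(u)$.
Since $q(p)\ge u'\ge s$, \eqref{eq:quantile} gives $q^{E_i}(p)\ge(1-2\alpha)u'$.
Thus
\[
\pi^{E_i}(t)\ge(p-t)^+q^{E_i}(p)\ge(1-2\alpha)\big(R(u')-tu'\big)\ge(1-2\alpha)(1-s)\big(R(u)-tu\big)-st.
\]
Taking the supremum over $u$ gives \eqref{eq:compare}, because $(1-2\alpha)(1-s)\ge1-3\alpha$.
\end{proof}

\subsection{Ingredient 3: Replacement Lemma}

We scale all the true virtual values by $1-3\alpha$ before replacing any of them.
After that, each replacement costs only the additive term in \eqref{eq:compare}.

\begin{lemma}[Replacement Lemma]
\label{lem:replace}
If \eqref{eq:compare} holds, then $\Phi(\bE)\ge(1-4\alpha)\Opt(\bD)-\alpha\beta$.
\end{lemma}

\begin{proof}
Fix a cap $C$.
Let $X_i=Z^{E_i}$ and $Y_i=(1-3\alpha)Z^{D_i\wedge C}$, all independent.
By \eqref{eq:profit}, for $t\ge0$,
\[
\E(X_i-t)^+=\pi^{E_i}(t),\qquad
\E(Y_i-t)^+\le(1-3\alpha)\,\pi^{D_i\wedge C}(t)\le(1-3\alpha)\,\pi^{D_i}(t).
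\]
For $0\le i\le n$, let $W_i=\E\max\{X_1,\dots,X_i,Y_{i+1},\dots,Y_n\}$.
Let $T$ be the maximum of the $n-1$ variables shared by $W_{i-1}$ and $W_i$, with $T=0$ if $n=1$.
It is independent of $X_i$ and $Y_i$, and $\E T\le W_{i-1}$.
Conditioning on $T$ and applying \eqref{eq:compare} with $t=T$, we get
\[
W_i-W_{i-1}=\E(X_i-T)^+-\E(Y_i-T)^+\ge-\frac\alpha n(\beta+\E T)\ge-\frac\alpha n(\beta+W_{i-1}).
\]
That is, $W_i+\beta\ge(1-\frac\alpha n)(W_{i-1}+\beta)$, and so $W_n+\beta\ge(1-\alpha)(W_0+\beta)$.
Since $W_n=\Phi(\bE)$ and $W_0=(1-3\alpha)\Phi(\bD\wedge C)$, this gives
\[
\Phi(\bE)\ge(1-4\alpha)\,\Phi(\bD\wedge C)-\alpha\beta.
\]
Take the supremum over $C$ and apply Lemma~\ref{lem:myerson}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By Lemma~\ref{lem:quantile}, \eqref{eq:quantile} holds with probability at least $1-\delta$, and with certainty if $\Delta\le\eta s=\ep/(30nh)$.
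When it holds, we have $\bD\succeq\bE$ and
\begin{align*}
\Rev(M_{\bE},\bD)&\ge\Phi(\bE)&&\text{(Lemma~\ref{lem:monotone})}\\
&\ge(1-4\alpha)\Opt(\bD)-\alpha\beta&&\text{(Lemmas~\ref{lem:profit} and~\ref{lem:replace})}\\
&\ge\Opt(\bD)-\ep\beta.&&\text{($\Opt(\bD)\le\beta$ and $5\alpha=\ep$)}
\end{align*}
Each buyer is sampled at most $m\rho^{-1}\log_2(1+nh)$ times.
If $\Delta\le\eta s$, then $m/\rho=30/\ep$.
Otherwise $m/\rho=O\big(\gamma\eta^{-2}\log\frac{2nh}{\ep\delta}\big)$, and $\gamma\eta^{-2}=\max\{30/\ep,\ 900\,n\Delta h/\ep^2\}$.
\end{proof}

\appendix
\section{Missing Proofs in Section~\ref{sec:prelim}}
\label{app}

In both proofs, the true values are $v_i=v^{D_i}(U_i)$ for independent uniform $U_i$, and $x_i$ is the probability that buyer $i$ receives the item, given the bids.

\subsection{Proof of Lemma~\ref{lem:myerson}}

\begin{proof}
Take any mechanism, and let $Z_i$ be the virtual value of $D_i\wedge C$ at $U_i$.
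Fix the bids of the buyers other than $i$.
By Myerson's characterization~\cite{Mye81}, her allocation $x_i(b)$ is nondecreasing in her bid $b$, and she pays at most $b\,x_i(b)-\int_0^bx_i$.
For $y\in[0,1]$, let $A_y=\{b:x_i(b)>y\}$, which is a half-line or empty.
Put $p_y=\inf A_y$ and $a_y=\Pr[v_i\in A_y]$.
The bound on her payment equals $\int_0^1p_y\mathbf 1[b\in A_y]\,dy$, with the convention $\infty\cdot0=0$.
So her expected payment is at most $\int_0^1p_ya_y\,dy$.

Up to a null set, $v_i\in A_y$ is the event $U_i\le a_y$.
Since $q^{D_i}(p_y)\ge a_y$, \eqref{eq:inverse} gives
\[
\min\{p_y,C\}\,a_y\le R^{D_i\wedge C}(a_y)\le\bar R^{D_i\wedge C}(a_y)=\E\big[Z_i\mathbf 1[v_i\in A_y]\big].
\]
Integrate over $y$ and the other bids, and sum over $i$.
The right side becomes $\E\sum_iZ_ix_i\le\Phi(\bD\wedge C)$.
As $C\to\infty$, the left side increases to at least the revenue of the mechanism, by monotone convergence.
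\end{proof}

\subsection{Proof of Lemma~\ref{lem:monotone}}

\begin{proof}
Let $X_i$ be the virtual value of $E_i$ at $U_i$.
By \eqref{eq:inverse}, it is the score of the bid $v^{E_i}(U_i)$.
This bid is at most $v_i$, so $X_i$ is at most buyer $i$'s actual score.

Fix the other buyers' bids, and let $T_i$ be their highest score, or $0$ if $n=1$.
We claim that, in expectation over $U_i$,
\begin{equation}
\label{eq:margin}
\E[\text{payment of }i-T_ix_i]\ \ge\ \pi^{E_i}(T_i)=\E(X_i-T_i)^+.
\end{equation}
If no bid of hers wins, then $X_i\le T_i$ always, and both sides are $0$.
Otherwise she faces a price $p_j$ with $t_j\ge T_i\ge t_{j+1}$, where $t_{k+1}=0$.
The corner $u=q^{E_i}(p_j)$ then maximizes $\bar R^{E_i}(u)-T_iu$.
So $\pi^{E_i}(T_i)=(p_j-T_i)\,q^{E_i}(p_j)$, and in particular $p_j\ge T_i$.
The left side of \eqref{eq:margin} is $(p_j-T_i)\,q^{D_i}(p_j)$, and the claim follows from $\bD\succeq\bE$.

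Summing \eqref{eq:margin} over the buyers gives
\[
\Rev(M_{\bE},\bD)\ge\E\sum_i\big(T_ix_i+(X_i-T_i)^+\big).
\]
Every term is nonnegative.
If buyer $i$ wins, her term equals $\max\{X_i,T_i\}\ge\max_\ell X_\ell$.
If nobody wins, all scores are $0$, and so is $\max_\ell X_\ell$.
Hence the revenue is at least $\E\max_\ell X_\ell=\Phi(\bE)$.
\end{proof}

\end{document}
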